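# Minimax Rates for Composite Goodness-of-fit Tests with Stein Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a distribution must be from a parametric family, in kernel Stein discrepancy (KSD), before a test can reject the family. For the maximum mean discrepancy, a distance of order $n^{-1/2}$ suffices for every family. We show that this fails for the KSD, even when the Stein kernel is bounded. Over a class of $k$-parameter exponential families on $\mathbb R^d$ with Lipschitz log-densities, the worst-case distance has exact order $n^{-1/2}+\min\{k/n,\,n^{-2/(d+2)}\}$. For general families, the cost of the unknown parameter is at most the *square* of the Hellinger estimation error, up to a logarithmic factor in the root-$n$ term. We also prove that the minimum-KSD test of Key et al. (2025) is suboptimal: with either of its bootstraps, it needs a distance of order $\sqrt{k/n}$ in the worst case.

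**Keywords:** composite hypotheses, kernel methods, minimax lower bounds, minimum distance estimation, Stein's method

## 1. Introduction

When a goodness-of-fit test does not reject a model, the user learns that the data distribution is close to that model. How close depends on which departures the test could have detected. We study this question for a composite null hypothesis. Given independent observations $X_1,\dots,X_n\sim Q$ and a family $\mathcal M=\{P_\theta\}_{\theta\in\Theta}$, the task is to test
$$H_0^C: Q\in\mathcal M\qquad\text{against}\qquad H_1^C:Q\notin\mathcal M .$$

Key et al. (2025) proposed two kernel tests for this problem. Both reject when the empirical distribution is far from every $P_\theta$. One measures distance by the maximum mean discrepancy (MMD), and the other by the kernel Stein discrepancy (KSD). They analysed the MMD test and conjectured similar guarantees for the KSD test. They named two obstacles to a proof: the Stein kernel is often unbounded, and it depends on $\theta$.

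Brück et al. (2025) and Huang and Niu (2025) have since obtained limit distributions and valid bootstraps for composite KSD tests, for a fixed family as $n\to\infty$. For the MMD more is known, since the test of Wolfer and Alquier (2022) detects distances of order $n^{-1/2}$ uniformly over all families. The existing lower bounds for estimating the KSD are also of order $n^{-1/2}$, but they concern a single target distribution (Cribeiro-Ramallo et al., 2025, 2026; Gogolashvili, 2026). To our knowledge, the optimal rate for a composite null was unknown.

We find this rate, and show that the dependence of the Stein kernel on $\theta$ has a cost that no test can avoid. The cost is nevertheless smaller than the one paid by the minimum-KSD statistic. For exponential families with $k$ parameters, the worst-case detectable distances are as follows.

| Discrepancy and test | Detectable distance | Reference |
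|---|---|---|
| MMD, minimum distance test | $n^{-1/2}$ | known (Section 2.3) |
| KSD, minimum distance test | $\sqrt{k/n}$ | Theorem 5 |
| KSD, best possible test | $n^{-1/2}+\min\{k/n,\ n^{-2/(d+2)}\}$ | Corollary 4 |

Section 2 recalls the KSD and defines the quantities we bound. Section 3 gives the lower bound and a test that attains it. Section 4 analyses the minimum-KSD statistic. Sections 5 and 6 discuss limitations and related work. All proofs are in the appendix.

## 2. Background

### 2.1 The Kernel Stein Discrepancy

Let $K$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H_K$, and let $\mathcal H=\mathcal H_K^d$. A distribution $P$ with density $p$ has *Stein feature*
$$\xi_P(x)=K(x,\cdot)\,\nabla\log p(x)+\nabla_xK(x,\cdot)\in\mathcal H ,$$
which satisfies $\langle f,\xi_P(x)\rangle=f(x)\cdot\nabla\log p(x)+\nabla\cdot f(x)$ for $f\in\mathcal H$. The KSD (Chwialkowski et al., 2016; Liu et al., 2016) is
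$$\mathrm{KSD}(P,Q)=\|\mathbb E_{X\sim Q}\,\xi_P(X)\| .$$
We write $\xi_\theta=\xi_{P_\theta}$ and $\mathrm{KSD}(\mathcal M,Q)=\inf_\theta \mathrm{KSD}(P_\theta,Q)$. For the Gaussian kernel $K(x,y)=\exp(-|x-y|^2/2\ell^2)$,
$$\|\xi_P(x)\|^2=|\nabla\log p(x)|^2+d/\ell^2. \tag{1}$$

### 2.2 Composite Testing with the KSD

Fix a level $\alpha\in(0,1/3)$, and let $Q_n$ be the empirical distribution. The test of Key et al. (2025) uses the statistic
$$\Delta=\min_{\theta\in\Theta}n\,\mathrm{KSD}^2(P_\theta,Q_n),$$
with minimiser $\hat\theta_n$. It rejects when $\Delta$ exceeds the $(1-\alpha)$-quantile of one of two distributions, each conditional on the data.

- The *wild bootstrap* uses $n^{-1}\|\sum_iW_i\,\xi_{\hat\theta_n}(X_i)\|^2$, where the $W_i$ are independent random signs.
- The *parametric bootstrap* recomputes $\Delta$ on $n$ draws from $P_{\hat\theta_n}$.

We take these quantiles to be computed exactly.

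### 2.3 Radii for Testing and Estimation

The *testing radius* $\rho_n(\mathcal M)$ is the infimum of those $\rho$ for which some test based on $n$ observations

- rejects with probability at most $\alpha$ under every $P_\theta$, and
- rejects with probability at least $1-\alpha$ under every $Q$ with $\mathrm{KSD}(\mathcal M,Q)\ge\rho$.

For the MMD with a kernel bounded by one, the corresponding radius is at most $2/\sqrt{\alpha n}$ for every $\mathcal M$. Indeed, by the triangle inequality, replacing $Q$ by $Q_n$ changes the distance to $\mathcal M$ by at most $\mathrm{MMD}(Q_n,Q)$, whose second moment is at most $1/n$. The KSD is not a metric, so this argument does not apply to it.

We also use the Hellinger distance, given by $h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. The *estimation radius* $\epsilon_n(\mathcal M)$ is the infimum of those $\epsilon$ for which some estimator $\tilde P$ based on $n$ observations satisfies $h(\tilde P,P_\theta)\le\epsilon$ with probability at least $1-\alpha/4$ under every $P_\theta$.

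## 3. Methodology: The Optimal Rate

### 3.1 Assumptions

**Assumption 1.** *The kernel $K$ is bounded and twice continuously differentiable. Each $P_\theta$ has a positive, continuously differentiable density $p_\theta$.*

This ensures that the Stein features are defined.

**Assumption 2.** *There is a constant $B$ such that $\|\xi_\theta(x)\|\le B$ for all $\theta$ and $x$.*

This is the KSD counterpart of a bounded MMD kernel. It removes the first of the two obstacles and so isolates the second. By (1), it holds for a Gaussian kernel when the scores are uniformly bounded. It also holds for compact Gaussian families with the tilted kernel used by Key et al. (2025). We relax it in Section 5.

**Assumption 3.** *The family $\mathcal M$ is totally bounded in Hellinger distance.*

This holds if $\Theta$ is compact and $p_\theta(x)$ is continuous in $\theta$.

We call $\mathcal M$ a *convex exponential family of dimension $k$* if $p_\theta\propto p_0\exp(\sum_{j\le k}\theta_j\psi_j)$ and $\Theta\subset\mathbb R^k$ is convex. In that case $\xi_\theta$ is affine in $\theta$. The finite-rank kernel exponential family tested by Key et al. (2025) has this form.

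To state a sharp rate, we fix a class of such families. Let $p_*$ be a smooth positive density with bounded score that is constant on $[0,1]^d$. Let $\mathcal U$ be the set of $C^1$ functions $u$ that vanish outside $[0,1]^d$ and satisfy $|\nabla u|\le1$. Let $P^u$ have density proportional to $p_*e^u$. We write $\mathcal E_k$ for the class of convex exponential families of dimension at most $k$ contained in $\{P^u:u\in\mathcal U\}$. With a Gaussian kernel, all of them satisfy Assumptions 1–3 with the same $B$.

### 3.2 A Lower Bound for Every Test

**Theorem 1 (Lower bound).** *The following hold for $n\ge n_0$.*

*(i) Let $K$ be a fixed Gaussian kernel on $\mathbb R^d$. For every $k\ge1$ there is a family $\mathcal M\in\mathcal E_k$ with*
$$\rho_n(\mathcal M)\ \ge\ c\Big(n^{-1/2}+\min\big\{k/n,\ n^{-2/(d+2)}\big\}\Big).$$
*Here $c>0$ and $n_0$ depend only on $d$, $\ell$ and $p_*$.*

*(ii) Let $\sqrt n\le k\le n$, and let $K$ be the Gaussian kernel on $\mathbb R^2$ with lengthscales $1$ and $k$ in the two coordinates. There is a convex exponential family of dimension $k$ that satisfies Assumptions 1–3 and has $\rho_n(\mathcal M)\ge ck/n$. Here $c>0$, $n_0$ and $B$ are absolute constants.*

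Part (i) shows that, for $d\ge3$ and $k\gg\sqrt n$, no estimator of $\mathrm{KSD}(\mathcal M,Q)$ is uniformly root-$n$ consistent. Part (ii) with $k=n$ shows that even a constant distance can be undetectable. Thus, unlike for the MMD, no sample size depending only on $B/\rho$ and $\alpha$ is sufficient.

The proof uses log-densities that oscillate rapidly with amplitude $\delta$. A smooth kernel averages out the first-order effect of the oscillations, but the KSD retains a term of order $\delta^2$. The signs of $k$ oscillations cannot be learned while $n\delta^2\ll k$, which gives the radius $k/n$.

### 3.3 A Test that Attains the Bound

One might expect an estimation error $\epsilon_n$ to add a term of order $\epsilon_n$ to the testing radius. The following identity allows us to reduce it to $\epsilon_n^2$. Define
$$D(\theta,\theta')=\mathbb E_{X\sim P_{\theta'}}\,\xi_\theta(X),\qquad\text{so that}\qquad \|D(\theta,\theta')\|=\mathrm{KSD}(P_\theta,P_{\theta'}).$$

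**Lemma 2 (Antisymmetry up to second order).** *Under Assumptions 1 and 2,*
$$D(\theta,\theta')+D(\theta',\theta)=\int\big(\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big)^2(\xi_\theta+\xi_{\theta'}) .$$
*In particular, the left side has norm at most $2B\,h^2(P_\theta,P_{\theta'})$.*

Within a Hellinger ball, the payoff $\langle f,D(\theta,\theta')\rangle$ therefore defines a nearly symmetric zero-sum game for each $f\in\mathcal H$. Such a game has value close to zero. The statistician can thus choose a mixture of parameters that performs well in direction $f$ against every candidate for the true parameter.

Our test splits $3n$ observations into three batches.

- **Stage 1 (Localise).** Use the first batch to find a Hellinger ball of radius about $\epsilon_n$ that contains $Q$ with high probability under $H_0^C$.
- **Stage 2 (Estimate).** Use the second batch to choose $\hat\theta\in\Theta$. For exponential families we play the game above repeatedly, with $f$ the running sum of the Stein features, and average the moves.
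- **Stage 3 (Test).** Reject if the empirical KSD from $P_{\hat\theta}$ on the third batch is large.

**Theorem 3 (Upper bound).** *Let Assumptions 1–3 hold, and write $\epsilon_n=\epsilon_n(\mathcal M)$.*

*(i) If $\mathcal M$ is a convex exponential family, then*
$$\rho_{3n}(\mathcal M)\le \frac{8B}{\sqrt\alpha}\Big(\frac1{\sqrt n}+\epsilon_n^2\Big).$$

*(ii) For any $\mathcal M$, with an absolute constant $C$,*
$$\rho_{3n}(\mathcal M)\le \frac{CB}{\sqrt\alpha}\Big(\sqrt{\frac{\log(2+n\epsilon_n^2)}{n}}+\epsilon_n^2\Big).$$

Part (ii) needs no smoothness in $\theta$, identifiability or Hessian condition. In part (i), Hellinger estimation at rate $n^{-1/4}$ already gives root-$n$ testing. The two theorems together determine the rate.

**Corollary 4 (Minimax rate).** *For a fixed Gaussian kernel on $\mathbb R^d$, all $n\ge n_0$ and all $k\ge1$,*
$$\sup_{\mathcal M\in\mathcal E_k}\rho_n(\mathcal M)\ \asymp\ n^{-1/2}+\min\big\{k/n,\ n^{-2/(d+2)}\big\},$$
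*with constants depending only on $\alpha$, $d$, $\ell$ and $p_*$. If $d\ge3$, the supremum over all families contained in $\{P^u:u\in\mathcal U\}$ has exact order $n^{-2/(d+2)}$.*

The root-$n$ rate therefore holds uniformly over $\mathcal E_k$ if and only if $k=O(\sqrt n)$ or $d\le2$.

## 4. Methodology: The Minimum-KSD Statistic

The statistic $\Delta$ sees the model only through its scores at the observations. A family with many parameters can adjust these values to cancel a real discrepancy while barely changing the distribution. The next result gives the worst-case size of this effect.

**Theorem 5 (Rate of the minimum-KSD test).** *Calibrate $\Delta$ by either bootstrap.*

*(i) Let $\mathcal M$ be a convex exponential family of dimension $k\ge1$, with compact $\Theta$, that satisfies Assumptions 1 and 2. The test rejects with probability at least $1-\alpha$ whenever $\mathrm{KSD}(\mathcal M,Q)\ge C_\alpha B\sqrt{k/n}$.*

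*(ii) Let $K$ be a fixed Gaussian kernel on $\mathbb R$, and let $k=k_n\to\infty$ with $k\log k/n\to0$. There are convex exponential families $\mathcal M_n$ of dimension $k$, satisfying Assumptions 1–3 with a common $B$, and distributions $Q^{(n)}$ such that, for large $n$,*
$$\mathrm{KSD}(\mathcal M_n,Q^{(n)})\ge c\sqrt{k/n}\qquad\text{and}\qquad\rho_n(\mathcal M_n)\le Cn^{-1/2}.$$
*Under $Q^{(n)}$, the statistic $\Delta$ tends to zero in probability and the power of the test tends to zero.*

The test can therefore miss alternatives that lie a factor of order $\sqrt k$ beyond the optimal radius.

## 5. Limitations

Our lower bounds are worst-case statements, and the families in them depend on $n$. They are consistent with the fixed-family asymptotics of Brück et al. (2025) and Huang and Niu (2025). Theorem 5 covers the two bootstraps of Key et al. (2025), but not the modified bootstraps in those later papers.

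We do not know whether the logarithm in Theorem 3(ii) is necessary. It affects the order of the bound only when $n^{-1}\ll\epsilon_n^2\ll\sqrt{(\log n)/n}$.

The optimal test is not a practical algorithm. It uses a finite net of the family, and its first stage needs normalised densities.

Finally, Assumption 2 excludes some common models, but it can be weakened at a logarithmic cost. Suppose that $\|\xi_\theta(x)\|\le F(x)$ for all $\theta$, and that $\mathbb E\,e^{F(X)/B}\le2$ under every $P_\theta$ and every alternative considered. Then, for $n\ge2$, Theorem 3 holds with $B$ replaced by $CB\log(2n)$. We verify this at the end of Appendix A.4.

## 6. Connections with Existing Results

### 6.1 Minimax Theory

Hagrass et al. (2024) construct minimax optimal regularised KSD tests for a simple null, with separation measured in a stronger divergence. Barp et al. (2019) give the fixed-dimensional theory of minimum-KSD estimators. Blanchard et al. (2018) show that, in the Gaussian sequence model, a composite null can make testing nearly as hard as estimation. For the KSD, our results show that the estimation error enters only through its square. A root-$n$ term plus a second-order term is familiar from the estimation of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995).

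### 6.2 Sources of the Proof Techniques

Hiding the coset of a linear code from an observer of few coordinates is due to Ozarow and Wyner (1984). The reduction of testing to estimation within the model follows Goldreich et al. (1998). For exponential families, Stage 2 applies the approachability strategy of Blackwell (1956), and it resembles defensive forecasting (Vovk et al., 2005).

For general families, we use the fact that posterior covariances are small at a typical sample size. This idea underlies the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The parametric bootstrap case of Theorem 5(ii) uses the insensitivity of scores to mixture weights (Wenliang and Kanagawa, 2020).

## 7. Conclusion

Composite MMD tests have a root-$n$ guarantee that holds for every family. Composite KSD tests cannot have one, even with a bounded Stein kernel. The worst-case cost is the squared Hellinger error of estimating the family, and minimising the empirical KSD can cost much more. It remains open whether the optimal rate can be attained efficiently from unnormalised densities.

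## Appendix A. Theoretical Results for the KSD

### A.1 Definitions

The letters $c$ and $C$ denote positive constants that may change between lines and never depend on $n$ or $k$. We write $\xi_*=\xi_{P_*}$.

For a Gaussian kernel, let $z=(2,0,\dots,0)$ and define
$$f_0=(K(z,\cdot),0,\dots,0)\in\mathcal H .$$
Then $\|f_0\|=1$, and $\nabla\cdot f_0(x)=\ell^{-2}(2-x_1)K(z,x)\ge c$ on $[0,1]^d$.

Fix a smooth, nonnegative, nonzero $\chi\in\mathcal U$. For $a\in(0,1]$ let $q_a=p_*e^{a\chi}/Z_a$ be the density of $P^{a\chi}$. By Stein's identity (see the proof of Lemma 2),
$$\mathbb E_{P^{a\chi}}\,\xi_*=-a\int K(x,\cdot)\,\nabla\chi(x)\,q_a(x)\,dx. \tag{2}$$
Pairing with $f_0$ and integrating by parts gives
$$\mathrm{KSD}(P_*,P^{a\chi})\ \ge\ \frac{p_*(0)}{Z_a}\int(e^{a\chi}-1)\,\nabla\cdot f_0\ \ge\ ca. \tag{3}$$

### A.2 Preliminary Results

We use the standard bound $\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt n\,h(P,P')$.

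For the lower bounds, suppose that a mixture of null laws and a mixture of alternative laws of the sample are within total variation $1/4$. Then the two worst-case error probabilities of any test sum to at least $3/4$, which exceeds $2\alpha$.

We also use two classical results.

**Theorem 6 (Le Cam, 1973; Birgé, 1983).** *Let $n\epsilon_*^2\ge1$. Suppose that, for every $\epsilon\ge\epsilon_*$, each subset of $\mathcal M$ of Hellinger diameter at most $2\epsilon$ is covered by at most $\exp(n\epsilon_*^2)$ sets of diameter at most $\epsilon$. Then some estimator satisfies $\sup_\theta\mathbb E_\theta h^2(\tilde P,P_\theta)\le C\epsilon_*^2$, with $C$ absolute.*

**Theorem 7 (Kolmogorov and Tikhomirov, 1959).** *The set $\mathcal U$ is covered by at most $\exp(C_d\,\epsilon^{-d})$ balls of radius $\epsilon$ in the supremum norm.*

### A.3 Auxiliary Results

The following three propositions are proved in Appendix A.5.

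For the first, let $K$ be a Gaussian kernel, possibly anisotropic. Let $p_0$ be a smooth positive density with bounded score that is constant on a box $R$. Divide $R$ into $k$ congruent cells $I_j$, and write $\mathrm{av}_j$ for the Lebesgue average over $I_j$. Let $\psi_1,\dots,\psi_k$ be translates of one smooth function. Assume that $\psi_j$ is supported inside $I_j$, is odd about the centre of $I_j$, and satisfies $|\psi_j|\le1/2$.

**Proposition 8.** *Suppose that $c_0\sqrt n\le k\le n$, that $P_0(R)\ge c_0$, and that some $f\in\mathcal H$ of norm one satisfies*
$$\nabla\cdot f\ge c_0\ \text{ on }R,\qquad \mathrm{av}_j(\psi_j^2)\ge c_0,\qquad|\mathrm{av}_j(\psi_j\,\nabla\cdot f)|\le C_0/k\quad\text{for all }j.$$
*Put $\delta=\frac1{40}\sqrt{k/n}$. For $n\ge n_0$ there is a polytope $\Theta\subset[-1,1]^k$ such that the family $p_\theta\propto p_0\exp(\delta\sum_j\theta_j\psi_j)$, $\theta\in\Theta$, has $\rho_n\ge ck/n$. The constants $c$ and $n_0$ depend only on $c_0$ and $C_0$.*

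The other two propositions concern a finite set $T\subset\Theta$ such that, for all $\theta,\theta'\in T$,
$$\sup_x\|\xi_\theta(x)\|\le B,\qquad h(P_\theta,P_{\theta'})\le\epsilon,\qquad\|D(\theta,\theta')+D(\theta',\theta)\|\le2B\epsilon^2. \tag{4}$$

**Proposition 9.** *Assume (4), that $\Theta$ is convex, and that $\xi_\theta$ is affine in $\theta$. Some estimator $\hat\theta\in\Theta$ based on $n$ observations satisfies*
$$\max_{\theta\in T}\big(\mathbb E_\theta\|D(\hat\theta,\theta)\|^2\big)^{1/2}\le B\,(2n^{-1/2}+\epsilon^2).$$

**Proposition 10.** *Assume (4). Some randomised estimator $\hat\theta\in T$ based on $n$ observations satisfies*
$$\max_{\theta\in T}\mathbb E_\theta\|D(\hat\theta,\theta)\|^2\le CB^2\Big(\frac{\log(2+n\epsilon^2)}n+\epsilon^4\Big),$$
*with $C$ absolute.*

### A.4 Proofs of Main Results

**Proof of Theorem 1.** Let $\phi$ be a smooth, even, nonzero function with compact support in $(-\frac12,\frac12)^d$. Put $\psi=\partial_d^{2d+1}\phi$, scaled so that $|\nabla\psi|\le1$. Then $\psi$ is odd and nonzero, and $|\psi|\le1/2$.

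(i) First take $\mathcal M=\{P_*\}$. Since $h(P_*,P^{a\chi})\le Ca$, choosing $a=c/\sqrt n$ in (3) gives $\rho_n(\mathcal M)\ge c/\sqrt n$. This proves the claim if $\kappa:=\min\{k,n^{d/(d+2)}\}$ is less than $\sqrt n$.

Otherwise put $m=\lfloor\kappa^{1/d}\rfloor$, so that $2^{-d}\kappa\le m^d\le\kappa$. Divide $R=[0,1]^d$ into $m^d$ cubes with centres $x_j$, and set $\psi_j(x)=\psi(m(x-x_j))$. Integrating by parts $2d+1$ times gives
$$|\mathrm{av}_j(\psi_j\nabla\cdot f_0)|\le Cm^{-(2d+1)}\le Cm^{-d}.$$
Proposition 8, applied with $p_0=p_*$, $f=f_0$ and $m^d$ cells, gives a family with $\rho_n\ge c\kappa/n$. Since $m^{d+2}\le n$, we have $\delta m\le1$. The perturbations therefore lie in $\mathcal U$, and the family belongs to $\mathcal E_k$.

(ii) Fix one choice of $p_*$ on $\mathbb R^2$ and put $p_0(x)=p_*(x_1,x_2/k)/k$. Divide $R=[0,1]\times[0,k]$ into unit squares with centres $x_j$, and set $\psi_j(x)=\psi(x-x_j)$. All scores are bounded by an absolute constant. So is $\|\xi_\theta\|^2=|\nabla\log p_\theta|^2+1+k^{-2}$.

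For this kernel,
$$\nabla\cdot f_0(x)=(2-x_1)\exp\big(-(2-x_1)^2/2-x_2^2/2k^2\big).$$
This function is bounded below on $R$, and its derivatives in $x_2$ are $O(1/k)$. Proposition 8 therefore applies with absolute constants. ∎

**Proof of Lemma 2.** Let $r=\sqrt{p_\theta p_{\theta'}}$ and $f\in\mathcal H$. The vector field $rf$ is $C^1$, and it is integrable because $f$ is bounded. Its divergence is $\frac12r\,\langle f,\xi_\theta+\xi_{\theta'}\rangle$, which is also integrable. Integrating against smooth cutoffs of growing radius shows that $\int\nabla\cdot(rf)=0$. Hence
$$\int\sqrt{p_\theta p_{\theta'}}\,(\xi_\theta+\xi_{\theta'})=0 .$$
The case $\theta=\theta'$ is Stein's identity, $\int p_\theta\xi_\theta=0$. Expanding the square in the statement now leaves only $\int p_{\theta'}\xi_\theta+\int p_\theta\xi_{\theta'}$. ∎

**Proof of Theorem 3.** Fix $\epsilon>\epsilon_n$ and a corresponding estimator $\tilde P$. By Assumption 3, choose a finite set $\Theta_0\subset\Theta$ that is a Hellinger net of radius $\alpha/(4\sqrt{3n})$.

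Compute $\tilde P$ from the first batch and let
$$T=\{\theta\in\Theta_0:h(P_\theta,\tilde P)\le\epsilon\}.$$
If this set is empty, replace it by a fixed singleton. By Lemma 2, $T$ satisfies (4) with $2\epsilon$ in place of $\epsilon$.

On the second batch, compute the estimator $\hat\theta$ of Proposition 9 in case (i), or of Proposition 10 in case (ii). Let $r$ be the resulting bound on its root mean square error. Put $s=2B/\sqrt{\alpha n}$, and let $Q_n$ be the empirical distribution of the third batch. Reject if
$$\mathrm{KSD}(P_{\hat\theta},Q_n)>2r/\sqrt\alpha+s .$$

For any $Q$, we have $\mathbb E\|\int\xi_{\hat\theta}\,d(Q_n-Q)\|^2\le B^2/n$ conditionally on $\hat\theta$. Hence $\mathrm{KSD}(P_{\hat\theta},Q_n)$ is within $s$ of $\mathrm{KSD}(P_{\hat\theta},Q)$ with probability at least $1-\alpha/4$.

Suppose that $Q=P_\theta$ with $\theta\in\Theta_0$. Then $\theta\in T$ with probability at least $1-\alpha/4$. Given this, $\mathrm{KSD}(P_{\hat\theta},Q)\le2r/\sqrt\alpha$ with probability at least $1-\alpha/4$. The rejection probability is therefore at most $3\alpha/4$ on $\Theta_0$. By the choice of net, it is at most $\alpha$ on $\Theta$.

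For any $Q$ we have $\mathrm{KSD}(P_{\hat\theta},Q)\ge\mathrm{KSD}(\mathcal M,Q)$, because $\hat\theta\in\Theta$. The test thus has power at least $1-\alpha/4$ when $\mathrm{KSD}(\mathcal M,Q)>2r/\sqrt\alpha+2s$. Substituting $r$ and letting $\epsilon\downarrow\epsilon_n$ gives both bounds. ∎

**Proof of Corollary 4.** The lower bounds follow from Theorem 1(i).

For $u,v\in\mathcal U$, the log-likelihood ratio of $P^u$ to $P^v$ is $u-v-\gamma$, where $\gamma$ is a constant with $|\gamma|\le C\|u-v\|_{L^2}$. This log-ratio is uniformly bounded, and it equals $-\gamma$ outside the cube. Hence
$$h^2(P^u,P^v)\asymp\int_{[0,1]^d}(u-v-\gamma)^2+\gamma^2\asymp\|u-v\|_{L^2}^2 .$$

For $\mathcal M\in\mathcal E_k$, the functions $u$ lie in an affine space of dimension at most $k$. The covering numbers in Theorem 6 are then at most $C^k$, so $\epsilon_n^2\le Ck/n$. For any family contained in $\{P^u:u\in\mathcal U\}$, Theorems 6 and 7 give $\epsilon_n^2\le Cn^{-2/(d+2)}$.

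Now apply Theorem 3 with batches of size $\lfloor n/3\rfloor$. For the last claim, note that $\sqrt{(\log n)/n}=o(n^{-2/(d+2)})$ when $d\ge3$. ∎

**Proof of Theorem 5(i).** The functions $\xi_\theta$ span a space of dimension at most $k+1$. Its unit ball for the norm $\sup_x\|g(x)\|$ has a $\frac12$-net with at most $5^{k+1}$ elements. For each element $g$, McDiarmid's inequality gives
$$\mathbb P\Big(\Big\|\int g\,d(Q_n-Q)\Big\|>n^{-1/2}+t\Big)\le e^{-nt^2/2}.$$
By linearity, the supremum over the unit ball is at most twice the maximum over the net. With probability at least $1-\alpha$ we therefore have
$$\sqrt{\Delta/n}\ge\mathrm{KSD}(\mathcal M,Q)-C_\alpha B\sqrt{k/n}.$$

Both bootstrap statistics have conditional mean at most $B^2$. For the parametric bootstrap, this follows by bounding the minimum by its value at $\hat\theta_n$. Both thresholds are thus at most $B^2/\alpha$, and the claim follows. ∎

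**Proof of Theorem 5(ii).**

*Construction.* Let $p_0(x)=(1-n^{-2})\,p_*(x-L)+n^{-2}p_*(x)$. Its score is a convex combination of two bounded scores, and it converges pointwise to the score of $p_*$ as $L\to\infty$. By dominated convergence, we can choose $L=L_n$ so that
$$\int|(\log p_0)'-(\log p_*)'|\,p_*\le n^{-2}\qquad\text{and}\qquad P_0([0,1])\le2n^{-2}. \tag{5}$$
Let $\omega=2\pi kn^2$ and $I_j=[\frac{j-1}k,\frac jk)$, and define
$$\psi_j(x)=\omega^{-1}(1-\cos\omega x)\,\mathbf 1_{I_j}(x).$$
These functions are $C^1$, with $|\psi_j|\le2/\omega$ and $\psi_j'=\sin(\omega x)\mathbf 1_{I_j}$. Let $\mathcal M_n$ be the family $p_\theta\propto p_0\exp(\sum_j\theta_j\psi_j)$ with $\theta\in[-1,1]^k$. Its scores are uniformly bounded and its Hellinger diameter is $O(1/\omega)$. Theorem 3(i) therefore gives $\rho_n(\mathcal M_n)\le Cn^{-1/2}$.

Let $Q^{(n)}=P^{a\chi}$, with density $q$, where $a=c_2\sqrt{k/n}$ and $c_2\in(0,1]$ is chosen below. On $[0,1]$, the functions $q$, $1/q$ and $q'$ are bounded uniformly in $n$ and $c_2$. Integration by parts and (5) give
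$$\sup_\theta\|\mathbb E_{Q^{(n)}}(\xi_\theta-\xi_*)\|\le Cn^{-2}.$$
By (3), $\mathrm{KSD}(\mathcal M_n,Q^{(n)})\ge c\sqrt{k/n}$ for large $n$.

*Step 1: an expansion uniform in $\theta$.* Group consecutive cells into $m=\lfloor k^{2/3}\rfloor$ blocks, each of length between $1/(2m)$ and $2/m$. Let $z_j$ be the left endpoint of the block containing $I_j$, and put
$$S_j=\sum_i\psi_j'(X_i),\qquad U_j=\sum_i\psi_j'(X_i)\big(K(X_i,\cdot)-K(z_j,\cdot)\big).$$
Integration by parts gives $\|\mathbb EU_j\|\le Cn/(k\omega)$. Since $x\mapsto K(x,\cdot)$ is Lipschitz, $\mathbb E\|U_j-\mathbb EU_j\|^2\le Cn/(km^2)$. Thus
$$n^{-1/2}\sum_j\mathbb E\|U_j\|\le C\sqrt k/m+C\sqrt n/\omega\to0 .$$
Together with (5), this shows that, uniformly in $\theta$,
$$\frac1{\sqrt n}\sum_i\xi_\theta(X_i)=\frac1{\sqrt n}\sum_i\xi_*(X_i)+\frac1{\sqrt n}\sum_j\theta_jS_jK(z_j,\cdot)+o_p(1). \tag{6}$$

*Step 2: the corrections available to the minimiser.* Let $N_j$ be the number of observations in $I_j$. Since $k\log k/n\to0$, Chernoff's bound shows that $\min_jN_j\ge cn/k$ with probability tending to one.

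Condition on the cell to which each observation belongs. The $S_j$ are then independent. Each is a sum of $N_j$ independent bounded terms with mean $O(1/\omega)$ and variance at least $c$. The Paley–Zygmund inequality gives $\mathbb P(|S_j|\ge c\sqrt{N_j})\ge c$.

Each block has at least $k^{1/3}/2$ cells. By Hoeffding's inequality and a union bound, with probability tending to one every block $J$ satisfies
$$n^{-1/2}\sum_{I_j\subset J}|S_j|\ge c_1\sqrt k\,|J| ,$$
where $c_1>0$ does not depend on $c_2$.

On this event, let $g$ be any measurable function with $\|g\|_\infty\le c_1\sqrt k$. We can choose $\theta\in[-1,1]^k$ so that $n^{-1/2}\sum_{I_j\subset J}\theta_jS_j=\int_Jg$ for every block. The second term on the right of (6) is then within $C\sqrt k/m$ of
$$\mathcal Kg:=\int_0^1g(x)K(x,\cdot)\,dx .$$

*Step 3: the statistic tends to zero.* By (2),
$$n^{-1/2}\sum_i\xi_*(X_i)=G_n-c_2\sqrt k\,\mathcal K(\chi'q),$$
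where $G_n$ is the centred sum. Choose $c_2$ so that $c_2\|\chi'q\|_\infty\le c_1/2$. Steps 1 and 2 give
$$\sqrt\Delta\le\inf\big\{\|G_n-\mathcal Kg\|:\|g\|_\infty\le c_1\sqrt k/2\big\}+o_p(1).$$

The image of the bounded functions under $\mathcal K$ is dense in $\mathcal H$. Indeed, an element orthogonal to it vanishes on $[0,1]$, and elements of $\mathcal H$ are analytic.

Fix $\beta>0$. Since $q\le Cp_*$, there are orthonormal $e_1,\dots,e_r$, independent of $n$, whose span is within expected distance $\beta$ of $G_n$. Choose bounded $g_i$ with $\|\mathcal Kg_i-e_i\|\le\beta/r$, and put $g=\sum_i\langle G_n,e_i\rangle g_i$. Then $\|g\|_\infty=O_p(1)$ and $\mathbb E\|G_n-\mathcal Kg\|\le(1+B)\beta$. As $k\to\infty$ and $\beta$ is arbitrary, $\Delta\to0$ in probability.

*Step 4: the thresholds stay positive.* Let $Y=n^{-1}\|\sum_iY_i\|^2$, where the $Y_i\in\mathcal H$ are independent and centred, with $1/\ell\le\|Y_i\|\le B$. Then $\mathbb EY\ge\ell^{-2}$ and $\mathbb EY^2\le3(\mathbb EY)^2+B^4/n$. The Paley–Zygmund inequality gives
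$$\mathbb P(Y>\lambda\ell^{-2})\ge(1-\lambda)^2/3-o(1).$$
Since $\alpha<1/3$, we can fix $\lambda\in(0,1)$ with $(1-\lambda)^2/3>\alpha$.

By (1), the wild bootstrap statistic has the form of $Y$, conditionally on the data. For the parametric bootstrap, all the $\xi_\theta$ agree outside $[0,1]$. By (5), the bootstrap sample $X_1^\star,\dots,X_n^\star$ avoids $[0,1]$ with probability $1-O(1/n)$. On that event the bootstrap statistic equals $Y$, with $Y_i=\xi_{\hat\theta_n}(X_i^\star)$. Both thresholds are therefore eventually at least $\lambda\ell^{-2}$, and the power tends to zero. ∎

The second mode of $p_0$ was needed only for the parametric bootstrap. For the wild bootstrap one can take $p_0=p_*$, and then $\mathcal M_n\in\mathcal E_k$.

**Proof of the extension in Section 5.** Put $B'=B\log(2n)$. Since $ye^{-y/B}$ decreases for $y\ge B$, we have $\mathbb E[F\mathbf 1\{F>B'\}]\le B'/n$ under every law considered.

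Replace $\xi_\theta$ by $\xi_\theta\mathbf 1\{F\le B'\}$. This preserves affinity in $\theta$, and it changes each $D(\theta,\theta')$ and each KSD by at most $B'/n$. The identity in Lemma 2 needs only integrability, so it holds for the original features. The truncated features therefore satisfy
$$\|D(\theta,\theta')+D(\theta',\theta)\|\le2B'h^2(P_\theta,P_{\theta'})+6B'/n .$$
We may assume that $\epsilon^2\ge1/n$, and then (4) holds with $4B'$ in place of $B$. The proof of Theorem 3 now applies to the truncated features. ∎

### A.5 Proofs of Auxiliary Results

**Proof of Proposition 8.**

*The code.* A Hamming ball of radius $k/10$ in $\mathbb F_2^k$ has $v\le2^{0.47k}$ elements. Let $\mathcal C^\perp$ be a maximal subspace with no nonzero word of weight at most $k/10$. By maximality, the balls centred at its elements cover $\mathbb F_2^k$. Its dual $\mathcal C$ therefore has at most $v$ elements. Since $v^2<2^k$, some coset $\mathcal C'$ of $\mathcal C$ is at distance more than $k/10$ from $\mathcal C$.

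By the weight condition on $\mathcal C^\perp$, a uniform element of either $\mathcal C$ or $\mathcal C'$ is uniformly distributed on any set of at most $k/10$ coordinates.

Identify $\mathbb F_2^k$ with $\{\pm1\}^k$, and let $\Theta$ be the convex hull of $\mathcal C$. The alternatives are the distributions $P_\eta$ with $\eta\in\mathcal C'$, defined by the same formula as $P_\theta$. By linearity,
$$\sum_j(1-\theta_j\eta_j)\ge k/5\qquad\text{for all }\theta\in\Theta,\ \eta\in\mathcal C'. \tag{7}$$
Because each $\psi_j$ is odd, the normalising constant $Z\le e^{1/2}$ and the cell probabilities of $P_\eta$ are the same for all $\eta\in\{\pm1\}^k$.

*Separation.* Since $\eta_j^2=1$,
$$\delta(\theta_j-\eta_j)\,e^{\delta\eta_j\psi_j}\,\nabla\psi_j=(\theta_j\eta_j-1)\,\nabla\big(e^{\delta\eta_j\psi_j}-1\big).$$
Stein's identity for $P_\eta$, followed by integration by parts in each cell, gives
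$$\langle f,\mathbb E_{P_\eta}\xi_\theta\rangle=\langle f,\mathbb E_{P_\eta}(\xi_\theta-\xi_\eta)\rangle=\frac{P_0(R)}{Zk}\sum_j(1-\theta_j\eta_j)\ \mathrm{av}_j\big((e^{\delta\eta_j\psi_j}-1)\,\nabla\cdot f\big).$$

For $|y|\le1/2$ we have $e^y-1\ge y+y^2/4$. Each average is therefore at least $c_0^2\delta^2/4-C_0\delta/k$. Since $\delta k\ge c_0\sqrt k/40\to\infty$, this exceeds $c_0^2\delta^2/8$ for large $n$. The weights $1-\theta_j\eta_j$ are nonnegative, so (7) yields
$$\mathrm{KSD}(\mathcal M,P_\eta)\ge c\delta^2\qquad\text{for all }\eta\in\mathcal C'.$$

*Indistinguishability.* Draw $\eta$ uniformly from $\mathcal C$ or from $\mathcal C'$, and then draw $n$ observations from $P_\eta$. Label each observation by its cell, with one further label for $R^c$. The labels are independent of $\eta$.

Given the labels, the $N_j$ observations in $I_j$ are independent with density proportional to $e^{\delta\eta_j\psi_j}$. The two possible densities are within Hellinger distance $\delta$. Hence the two possible joint laws $M_j^\pm$ are at total variation distance $\tau_j\le\delta\sqrt{N_j}$, and we can write
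$$M_j^\pm=(1-\tau_j)M_j^0+\tau_j\tilde M_j^\pm$$
for probability measures $M_j^0$ and $\tilde M_j^\pm$.

Generate the data from these mixtures, and let $J$ be the set of cells that use the second component. The labels and $J$ are jointly independent of $\eta$. Given them, the law of the data depends on $\eta$ only through $(\eta_j)_{j\in J}$. When $|J|\le k/10$, the two priors therefore give the same conditional law. Finally,
$$\mathbb E|J|\le\delta\,\mathbb E\sum_j\sqrt{N_j}\le\delta\sqrt{kn}=k/40 .$$
By Markov's inequality, the two mixtures are within total variation $1/4$. ∎

**Proof of Proposition 9.** Let $S\in\mathcal H$, and consider the matrix $G(\theta,\theta')=\langle S,D(\theta,\theta')\rangle$ on $T\times T$. By (4), $\nu^\top G\nu\le B\epsilon^2\|S\|$ for every probability vector $\nu$. The minimax theorem gives
$$\min_\nu\max_{\nu'}\nu^\top G\nu'=\max_{\nu'}\min_\nu\nu^\top G\nu'\le\max_{\nu'}\nu'^\top G\nu'\le B\epsilon^2\|S\| .$$
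Take the optimal $\nu$ of least Euclidean norm, and let $\vartheta(S)\in\Theta$ be its mean. Since $D$ is affine in its first argument,
$$\langle S,D(\vartheta(S),\theta)\rangle\le B\epsilon^2\|S\|\qquad\text{for all }\theta\in T. \tag{8}$$

Starting from $S_0=0$, define
$$\theta_t=\vartheta(S_{t-1}),\qquad S_t=S_{t-1}+\xi_{\theta_t}(X_t),\qquad\hat\theta=\frac1n\sum_{t=1}^n\theta_t .$$
Suppose that the data come from $P_\theta$ with $\theta\in T$, and put $a_t=(\mathbb E\|S_t\|^2)^{1/2}$. The conditional mean of $\xi_{\theta_t}(X_t)$ given the past is $D(\theta_t,\theta)$. By (8),
$$a_t^2\le a_{t-1}^2+2B\epsilon^2a_{t-1}+B^2\le(a_{t-1}+B\epsilon^2)^2+B^2 .$$
Induction gives $a_t\le B\sqrt t+tB\epsilon^2$.

By affinity, $nD(\hat\theta,\theta)=\sum_tD(\theta_t,\theta)$. This differs from $S_n$ by a sum of $n$ martingale differences, each with second moment at most $B^2$. Its root mean square norm is therefore at most $2B\sqrt n+nB\epsilon^2$. ∎

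**Proof of Proposition 10.** Since $\|D\|\le B$, the claim is trivial if $n<4$ or $\epsilon>1$. Increasing $\epsilon$ if necessary, we may therefore assume that $4/n\le\epsilon^2\le1$. Put $\tau=\lceil\epsilon^{-2}\rceil$, so that $\tau\le n/2$ and $1\le\tau\epsilon^2\le2$.

The risk vectors of randomised estimators form a convex subset of $\mathbb R^T$. By the separating hyperplane theorem, it suffices to bound the Bayes risk under each prior on $T$.

Draw $\theta$ from the prior and $X_1,X_2,\dots$ from $P_\theta$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, let $\pi_t$ be the posterior, and define
$$\bar p_t(x)=\mathbb E[p_\theta(x)\mid\mathcal F_t],\qquad\bar\xi_t(x)=\mathbb E[\xi_\theta(x)\mid\mathcal F_t].$$
Our estimator picks $t$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$ and draws $\hat\theta$ from $\pi_t$. Given $t$ and $\mathcal F_t$, the pair $(\hat\theta,\theta)$ has law $\pi_t\otimes\pi_t$.

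Let $w$ be the density of one fixed member of $T$. Put $\zeta_0=\bar\xi_0$, $\zeta_s=\bar\xi_s-\bar\xi_{s-1}$ for $s\ge1$, and $V_s=\mathbb E\int\|\zeta_s\|^2w$. For each $x$, the sequence $\bar\xi_t(x)$ is a martingale bounded by $B$. Hence
$$\sum_{s\ge0}V_s\le B^2. \tag{9}$$

*Step 1: a decomposition.* Fix $t$, and for $\theta,\theta'\in T$ define
$$\Lambda_t(\theta)=\int\bar\xi_t\,(p_\theta-\bar p_t),\qquad D_t(\theta,\theta')=\int(\xi_\theta-\bar\xi_t)(p_{\theta'}-\bar p_t).$$
Then $D(\theta,\theta')=D_t(\theta,\theta')+\Lambda_t(\theta')+\int\xi_\theta\bar p_t$. Averaging the last inequality of (4) over one or both arguments gives
$$\Big\|\int\xi_\theta\bar p_t+\int\bar\xi_tp_\theta\Big\|\le2B\epsilon^2,\qquad\Big\|\int\bar\xi_t\bar p_t\Big\|\le B\epsilon^2 .$$
It follows that
$$\|D(\theta,\theta')\|\le\|D_t(\theta,\theta')\|+\|\Lambda_t(\theta)\|+\|\Lambda_t(\theta')\|+3B\epsilon^2, \tag{10}$$
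$$\|D_t(\theta,\theta')+D_t(\theta',\theta)\|\le8B\epsilon^2. \tag{11}$$

*Step 2: the bilinear term.* Condition on $\mathcal F_t$, and let $\mathbb E_t$ denote expectation over independent $\theta,\theta'\sim\pi_t$. Put $A=\{x:\bar p_t(x)\le4w(x)\}$.

By convexity, $\int(\sqrt{\bar p_t}-\sqrt w)^2\le\epsilon^2$. On $A^c$ the integrand is at least $w$, so $\int_{A^c}w\le\epsilon^2$. The inequality
$$p_\theta\le2w+2(\sqrt{p_\theta}-\sqrt w)^2 \tag{12}$$
then gives $P_\theta(A^c)\le4\epsilon^2$ for all $\theta\in T$.

Let $\tilde D_t$ be $D_t$ with the integral restricted to $A$. Then $\|D_t-\tilde D_t\|\le16B\epsilon^2$. By (11), $\|\tilde D_t(\theta,\theta')+\tilde D_t(\theta',\theta)\|\le40B\epsilon^2$. Squaring this and using exchangeability, we obtain
$$\mathbb E_t\|\tilde D_t(\theta,\theta')\|^2\le800B^2\epsilon^4-\mathbb E_t\langle\tilde D_t(\theta,\theta'),\tilde D_t(\theta',\theta)\rangle .$$

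Let $\zeta^y$ be the value of $\zeta_{t+1}$ when $X_{t+1}=y$. Bayes' rule gives
$$\mathbb E_t\big[(\xi_\theta(x)-\bar\xi_t(x))(p_\theta(y)-\bar p_t(y))\big]=\bar p_t(y)\,\zeta^y(x).$$
Since $\theta$ and $\theta'$ are independent, the cross term equals
$$\mathbb E_t\langle\tilde D_t(\theta,\theta'),\tilde D_t(\theta',\theta)\rangle=\int_A\!\int_A\langle\zeta^y(x),\zeta^x(y)\rangle\,\bar p_t(x)\bar p_t(y)\,dx\,dy .$$
By the Cauchy–Schwarz inequality and the definition of $A$, its absolute value is at most
$$4\iint\|\zeta^y(x)\|^2\,w(x)\,\bar p_t(y)\,dx\,dy=4\,\mathbb E\Big[\int\|\zeta_{t+1}\|^2w\ \Big|\ \mathcal F_t\Big].$$
Therefore
$$\mathbb E\|D_t(\hat\theta,\theta)\|^2\le C(V_{t+1}+B^2\epsilon^4). \tag{13}$$

*Step 3: the linear term.* For any bounded $\mathcal F_t$-measurable function $g$, the conditional mean of $\int gp_\theta$ given $\mathcal F_t$ is $\int g\bar p_t$. Hence $\mathbb E\|\int g(p_\theta-\bar p_t)\|^2$ is at most the mean square error of any $\mathcal F_t$-measurable estimate of $\int gp_\theta$. We apply this separately to $\bar\xi_t-\bar\xi_{t-\tau}$ and to $\bar\xi_{t-\tau}$.

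For $g=\bar\xi_t-\bar\xi_{t-\tau}$, use the estimate $\int gw$. We have $\|g\|\le2B$ and
$$|p_\theta-w|\le2\sqrt w\,|\sqrt{p_\theta}-\sqrt w|+(\sqrt{p_\theta}-\sqrt w)^2 .$$
The error is thus at most $2\epsilon(\int\|g\|^2w)^{1/2}+2B\epsilon^2$. Its second moment is at most
$$8\epsilon^2\sum_{t-\tau<s\le t}V_s+8B^2\epsilon^4. \tag{14}$$

For $g=\bar\xi_{t-\tau}=\sum_{s\le t-\tau}\zeta_s$, estimate each $\int\zeta_sp_\theta$ by the average of $\zeta_s$ over $X_{s+1},\dots,X_t$. The combined estimate is $\sum_{i=1}^tg_i(X_i)$, where
$$g_i=\sum_{s=0}^{\min\{i-1,\,t-\tau\}}\frac{\zeta_s}{t-s}\qquad\text{and}\qquad\sum_{i=1}^tg_i=g .$$
Each $g_i$ is $\mathcal F_{i-1}$-measurable. Given $\theta$, the errors $g_i(X_i)-\int g_ip_\theta$ are therefore martingale differences. The mean square error is at most $\sum_i\mathbb E\int\|g_i\|^2p_\theta$.

Orthogonality of the $\zeta_s$ gives
$$\sum_i\mathbb E\int\|g_i\|^2w=\sum_{s\le t-\tau}\frac{V_s}{t-s}.$$
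The weights $1/(t-s)$ increase in $s$, so summation by parts gives $\sup_x\|g_i(x)\|\le2B/\max\{t-i+1,\tau\}$. The squares of these bounds sum to at most $8B^2/\tau$. By (12), the mean square error is at most
$$2\sum_{s\le t-\tau}\frac{V_s}{t-s}+16B^2\epsilon^4. \tag{15}$$

Combining (14) and (15),
$$\mathbb E\|\Lambda_t(\theta)\|^2\le C\sum_{s\le t}\frac{V_s}{\max\{t-s,\tau\}}+CB^2\epsilon^4. \tag{16}$$

*Step 4: averaging over $t$.* The index $t$ takes at least $n/2$ values, and
$$\sum_{j=0}^n\frac1{\max\{j,\tau\}}\le2+\log(n\epsilon^2).$$
Insert (13) and (16) into the square of (10), average over $t$, and apply (9). The Bayes risk is at most $CB^2\big(n^{-1}\log(2+n\epsilon^2)+\epsilon^4\big)$, as required. ∎
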